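# Expressive Capacity of Random Circuits on a Qubit Chain: An Asymptotically Exact Entanglement Law and Its Collapse at Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expressive capacity of a quantum system counts the functions of its input that a linear readout can resolve from finitely many shots. Experiments suggest that quantum correlations raise this capacity, although it is small for 2-designs. We study noiseless circuits on a chain of $L\to\infty$ qubits, in which a uniformly distributed $d$-dimensional input enters through $\tau$ layers of independent, randomly oriented single-qubit gates with bounded, non-aliasing weights. The dimension $d$ and the number of shots $S$ are fixed. For $\tau\le(\ln L)/200$, the capacity is asymptotically proportional to $(\kappa L\tau)^{d/2}$ times a Fermi–Dirac integral in $S$. The two-qubit gates are arbitrary and enter only through $\kappa=1-\frac23\mathbb E\sqrt{1-\mathcal C^2}$, where $\mathcal C$ is a measurement-induced concurrence. In this regime coupling never lowers the leading-order capacity, and raises it by at most a factor $3^{d/2}$. The increase is strict for entangling $ZZ$ gates when $\tau\ge3$. For Haar-random two-qubit gates and $\tau$ above a larger multiple of $\ln L$, the capacity instead converges to $S+1$. The mean capacity of those circuits therefore peaks at depth $\Theta(\ln L)$, with value $\Theta((L\ln L)^{d/2})$.

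## I. Introduction

A quantum system used for learning turns an input into a histogram of measurement outcomes. An $L$-qubit histogram has $K=2^L$ entries, but sampling noise hides most of the functions they span. Building on Ref. [2], Hu *et al.* [1] introduced the expressive capacity (EC) to count the functions that remain at $S$ shots, and the eigentasks to identify them.

Two of their findings point in opposite directions. In experiments and simulations, the EC rose and fell with the correlations between qubits. The authors proposed correlations as a design principle, while stressing that the link was empirical. On the other hand, they found that a 2-design has capacity $K(S+1)/(S+K)$, which is below $S+1$ at any size. They left the size dependence of general circuits to numerical and experimental study.

Later work has argued for polynomial upper bounds on the capacity of physical reservoirs [3] and related task capacities to Fisher information [4]. For reservoirs that process time series, a performance peak near the onset of chaos has been observed numerically [5, 6], and the effects of scrambling have been analysed with Haar averages [7, 8]. We know of no earlier derivation of the large-system eigentask spectrum of locally coupled circuits with an input of fixed dimension.

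In this article we derive that spectrum for random circuits on a chain. For shallow circuits it has a universal form with one circuit-dependent parameter, which is an explicit increasing function of an entanglement measure. This turns the trend seen in Ref. [1] into a theorem for our ansatz. For Haar-random couplings we then show that the trend reverses at logarithmic depth, where the capacity falls to the 2-design value, even for a scalar input.

The proofs use several established ideas. These are local asymptotic normality and one-step estimation [9], reference qubits as probes of measured circuits [10], the growth of purity along quantum trajectories [11], domain-wall expansions for random circuits [12, 13], and Meckes's approach to the normality of Laplacian eigenfunctions [14].

## II. Theoretical Analysis

### A. Capacity under Sampling Noise

Let $u$ be uniform on $U=[-1,1]^d$, and let $x_k(u)$ be the probability of outcome $k$. The noise-to-signal eigenvalues $\beta_k^2$ of Ref. [1] are defined by $\alpha_k=(1+\beta_k^2)^{-1}$. Here $1=\alpha_0\ge\alpha_1\ge\dots\ge0$ are the eigenvalues of the matrix with entries $\mathbb E_u[x_jx_k]/\mathbb E_u[x_j]$.

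The nonzero $\alpha_k$ are also the nonzero eigenvalues of the operator $A$ on $L^2(U)$ with kernel
$$a(u,v)=\sum_kx_k(u)\,\pi_k(v),\qquad \pi_k=\frac{x_k}{\int_Ux_k}.\tag{1}$$
This Markov operator draws an outcome and then draws an input from the posterior $\pi_k$. It has been diagonalized for several classical families [15]. The EC and the number of resolvable eigentasks are
$$C_T(S)=\sum_k\frac{S\alpha_k}{1+(S-1)\alpha_k},\qquad K_c(S)=\#\{k:\beta_k^2<S\}.\tag{2}$$

### B. Random Circuit Ansatz

The qubits lie on an open chain and are all measured in the computational basis. The state is
$$|\psi(u)\rangle=\mathcal R_\tau(u)\,\mathcal W_{\tau-1}\,\mathcal R_{\tau-1}(u)\cdots\mathcal W_1\,\mathcal R_1(u)\,|0\rangle^{\otimes L}.\tag{3}$$
Each $\mathcal R_t$ applies one encoding gate to every site $l$, so there are $n=L\tau$ encoding gates in total. Gate $j=(l,t)$ is
$$R_j(u)=\exp\!\left[-\tfrac i2(\theta_j\cdot u)\,\mathbf a_j\cdot\hat{\boldsymbol\sigma}\right]V_j .$$
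The $V_j$ are Haar-random in $SU(2)$, the axes $\mathbf a_j$ are uniform on the sphere, and the weights $\theta_j\in\mathbb R^d$ have a fixed common law with bounded support. All are independent.

We exclude aliasing by assuming that $\mathbb E\cos(\theta\cdot h)<1$ for all nonzero $h\in[-2,2]^d$. Then $\boldsymbol\Theta=\mathbb E[\theta\theta^T]$ is positive definite. The weights $\theta\sim\mathrm{Unif}[0,10\pi]$ of Ref. [1] satisfy these assumptions.

Each $\mathcal W_t$ applies two-qubit unitaries on the odd bonds and then on the even bonds. These may be fixed, or random and independent of each other and of the encoding gates. Three cases are of particular interest:

- The *product system* (PS) has $\mathcal W_t=I$.
- The *$ZZ$ system* has the coupling of Ref. [1], $\mathcal W_t=\prod_l\exp(-iJ\hat\sigma^z_l\hat\sigma^z_{l+1}/2)$.
- The *Haar system* has Haar-random two-qubit gates.

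Ref. [1] repeats a single block of gates, whereas we draw every layer afresh. The circuit is drawn once and used for all inputs and shots. Convergence *in mean* refers to $L^1$ convergence over this draw.

### C. Measurement-Induced Concurrence

Set $u=0$ and cut the wire at gate $j$. That is, remove the gate, store the incoming qubit, and continue the wire with one half of a Bell pair. We call the stored qubit and the other half of the pair the *probe*. Measuring the $L$ outputs leaves the probe in a pure two-qubit state. Let $\mathcal C_j$ be its concurrence [16], which is twice the product of its Schmidt coefficients. Define
$$\kappa_j=1-\tfrac23\,\mathbb E\sqrt{1-\mathcal C_j^2},\qquad\kappa=\frac1n\sum_j\kappa_j ,\tag{4}$$
where the average is over circuits and over outcomes of the cut circuit.

Hu *et al.* noted that relabelling the outcomes can change their total-correlation measure while leaving the EC fixed. The quantity $\kappa$ is invariant under relabelling. We show in Appendix C that, at every depth, the mean Fisher information matrix of the outcome is exactly $n\kappa\boldsymbol\Theta$.

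### D. Expressive Capacity of Shallow Circuits

Our main result is proved in Appendices B–F.

**Theorem 1.** *Fix $d$, $S$ and the law of $\theta$. Let $L\to\infty$ in the ansatz (3), with either*

*(a) arbitrary couplings and $1\le\tau\le(\ln L)/200$, or*

*(b) the product system and $1\le\tau\le L^{1/100}$.*

*Put $\mathcal N=\sqrt{\det\boldsymbol\Theta}\,(\kappa L\tau/\pi)^{d/2}$. Then, in mean,*
$$\frac{C_T(S)}{\mathcal N}\to\frac1{\Gamma(d/2)}\int_0^\infty\frac{S\,E^{d/2-1}}{e^E+S-1}\,dE,\qquad \frac{K_c(S)}{\mathcal N}\to\frac{[\ln(1+S)]^{d/2}}{\Gamma(1+d/2)}.\tag{5}$$

The integral is of Fermi–Dirac type and grows as $(\ln S)^{d/2}$. The proof also shows that plane waves with wave vector $\xi=O(\sqrt n)$ are approximate eigentasks, with
$$1+\beta^2=\exp[\xi^T(n\kappa\boldsymbol\Theta)^{-1}\xi].$$
To leading order, coupling the qubits only rescales this spectrum.

## III. Correlated and Product Systems

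### A. The Gain from Coupling

By Eq. (4), $\frac13\le\kappa\le1$. In the PS the stored qubit is unentangled, so $\kappa=\frac13$. Under hypothesis (a), a correlated system (CS) and a PS with the same $L$, $\tau$ and weight law therefore satisfy
$$\frac{C_T^{\rm CS}(S)}{C_T^{\rm PS}(S)}-(3\kappa)^{d/2}\to0\quad\text{in probability}.\tag{6}$$
Thus no choice of couplings has a smaller leading-order capacity than the PS, and none gains more than $3^{d/2}$. For the $ZZ$ coupling the gain is strict (Appendix C).

**Theorem 2.** *There is an absolute constant $c>0$ such that the $ZZ$ system with $L\ge2$ and $\tau\ge3$ has $\kappa\ge\frac13+c\sin^4J$.*

This bound is largest at $J=\pi/2$, where Ref. [1] measured the largest capacity. The gain can also be expressed in shots. By Eq. (5), the PS needs $(1+S)^{3\kappa}-1$ shots to resolve, to leading order, as many eigentasks as the CS resolves with $S$.

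### B. Collapse at Logarithmic Depth

Deeper correlated circuits behave differently (Appendix G).

**Theorem 3.** *There is a constant $C_1$, depending only on $d$ and the law of $\theta$, with the following property. For the Haar system with $L\to\infty$, $\tau\ge C_1\ln L$ and fixed $S$,*
$$C_T(S)\to S+1\ \text{ in mean},\qquad \beta_1^2\to\infty\ \text{ in probability}.$$

Only the constant eigentask remains resolvable, although the mean Fisher information is still at least $n\boldsymbol\Theta/3$. At depth $\lceil C_1\ln L\rceil$ the PS has capacity of order $(L\ln L)^{d/2}$ by Theorem 1(b), so it now wins by an unbounded factor.

**Corollary 4.** *For the Haar system at fixed $S$, $\sup_\tau\mathbb E\,C_T(S)=\Theta((L\ln L)^{d/2})$. Any depth that attains a fixed positive fraction of this supremum is $\Theta(\ln L)$.*

*Proof.* Theorem 1 at $\tau=\lfloor(\ln L)/200\rfloor$ gives the lower bound. Equation (F1) gives $\mathbb E\,C_T(S)\le CS(L\tau)^{d/2}$ at every depth. Theorem 3 excludes $\tau\ge C_1\ln L$. ∎

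## IV. Discussion

The two findings of Ref. [1] are both realized in one family of circuits, at different depths. In shallow circuits, entanglement makes the outcome more sensitive to each encoding gate, and that sensitivity is visible in nearby output bits. Many independent regions then jointly locate the input in a single shot. In deep Haar circuits the outcome probabilities at distinct inputs become asymptotically independent, and a linear readout cannot use the sensitivity.

The results are asymptotic, and the constant $1/200$ is not optimized. They do not quantitatively describe few-qubit experiments, where $S$ may exceed $K$. We have not located the transition between $(\ln L)/200$ and $C_1\ln L$. Device noise, repeated gate parameters and higher-dimensional lattices also remain open.

## Appendix A: Table of Symbols

| Symbol | Meaning |
|---|---|
| $L,\ \tau,\ n=L\tau$ | Numbers of qubits, encoding layers and encoding gates |
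| $K=2^L,\ S,\ d$ | Number of outcomes, number of shots, input dimension |
| $A,\ \alpha_k,\ \pi_k$ | Operator (1), its eigenvalues, posterior density |
| $\mathbf F=\kappa\boldsymbol\Theta$ | Mean Fisher information per encoding gate |
| $\langle\cdot\rangle_u$ | Average over outcomes at input $u$ for a fixed circuit |
| $\varphi_{\boldsymbol\Sigma}$ | Centred Gaussian density with covariance $\boldsymbol\Sigma$ |
| $\lvert P\rvert$ | Weight of a Pauli string $P$ |
| $c,\ C$ | Positive constants depending only on $d$, the law of $\theta$ and derivative orders |

## Appendix B: Stationarity and smoothness of the features

For any $u_0$, the triple $(R_j(u_0),\mathbf a_j,\theta_j)$ has the same law as $(V_j,\mathbf a_j,\theta_j)$. Hence $\psi(u_0+\cdot)$ has the same law as $\psi(\cdot)$, and constructions made at $u=0$ can be translated to any $u_0$.

The past light cone of an output qubit extends at most $2\tau$ sites to either side. Sets of outputs more than $4\tau$ sites apart are therefore in a product state, and their reduced states depend on disjoint sets of gates.

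Averaged over axis and weight, the rotation at input $h$ multiplies the Bloch vector by $\lambda(h)=\frac13+\frac23\mathbb E\cos(\theta\cdot h)$. Taylor expansion at zero and compactness give
$$|\lambda(h)|\le e^{-c|h|^2}\quad\text{on }[-2,2]^d.\tag{B1}$$

**Lemma 5.** *(i) Let $Q_u$ be the distribution of a set of output bits whose light cone contains $m$ encoding gates. Then $\mathbb E\|\nabla^rQ_u\|_1\le Cm^{r/2}$.*

*(ii) Let $f(u)=\langle\psi(u)|O|\psi(u)\rangle$ for a fixed Hermitian $O$. There are $w_i\ge0$, with $w_0=(\operatorname{Tr}O/K)^2$, such that*
$$\mathbb E f(u)f(v)=\sum_{i=0}^nw_i\,\lambda(u-v)^i.$$
*Moreover, $\mathbb E|\nabla^rf|^2\le Cn^r\,\mathbb Ef^2$.*

*Proof.* (i) Freeze the gates outside the cone. Stationarity and averaging over the axes give
$$\mathbb E\langle\psi(u)|\psi(v)\rangle=\left[\mathbb E\cos\tfrac12\theta\cdot(u-v)\right]^m.$$
This is the characteristic function of a sum of $m$ independent, bounded, symmetric vectors. Differentiating at $u=v$ gives $\mathbb E\|\nabla^r\psi\|^2\le Cm^r$. The Leibniz rule and the Cauchy–Schwarz inequality give the claim.

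(ii) The value $f(0)$ is affine in the $SO(3)$ matrix of each $V_j$, and these matrices have mean zero. So $f(0)=\sum_\gamma f_\gamma$ is an orthogonal sum, where $f_\gamma$ is multilinear in the matrices of the gates in the set $\gamma$. Averaging $f(h)$ over axes and weights multiplies $f_\gamma$ by $\lambda(h)^{|\gamma|}$. This gives the formula with $w_i=\sum_{|\gamma|=i}\mathbb Ef_\gamma^2$. Each $\lambda^i$ is the characteristic function of a sum of $i\le n$ independent, bounded, symmetric vectors, which gives the derivative bound. ∎

We also use the Sobolev inequality [17], rescaled to a cube $\mathcal Q$ of side $s$:
$$\sup_{\mathcal Q}|g|\le C\Big(s^{-d}\int_{\mathcal Q}|g|+s\int_{\mathcal Q}|\nabla^{d+1}g|\Big).\tag{B2}$$

## Appendix C: Fisher information and concurrence

### 1. The exact formula

Let $B$ be a set of outputs, with distribution $Q_u$ and score $\mathbf s_B=\nabla_u\ln Q_u|_{u=0}$. We set the score to zero where $Q$ vanishes, since $\nabla Q$ vanishes there too.

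Cut the circuit at $j$ and measure only $B$. Suppose outcome $y$ has probability $p_y$ and leaves the probe in the state $\omega_y$. In the uncut circuit,
$$Q_0(y)=2p_y\langle v|\omega_y|v\rangle,\qquad |v\rangle=\sum_{a,b}\overline{(V_j)_{ba}}\,|a,b\rangle .$$
Identify $V_j$ with a unit quaternion $q\in\mathbb S^3$. Then $Q_0(y)=p_y\,q^T\mathbf M(\omega_y)q$, where $\mathbf M(\omega)$ is real, positive semidefinite, linear in $\omega$, and of trace 4. Define
$$\Psi(\omega)=\tfrac13\,\mathbb E_q\Big|\nabla_{\mathbb S^3}\sqrt{q^T\mathbf M(\omega)q}\Big|^2,\qquad \kappa_j^B=\mathbb E\sum_yp_y\Psi(\omega_y).$$
The squared gradient is at most 4. By dominated convergence, $\Psi$ is continuous on the compact set of two-qubit states.

**Lemma 6.** *If the light cone of $B$ contains $m$ encoding gates, then*
$$\mathbb E\langle\mathbf s_B\mathbf s_B^T\rangle_0=\boldsymbol\Theta\sum_j\kappa_j^B,\qquad \mathbb E\langle|\mathbf s_B|^{5/2}\rangle_0\le Cm^{5/4}.$$
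*If $B$ is the whole chain, then $\kappa_j^B=\kappa_j$.*

*Proof.* By the chain rule, $\mathbf s_B=\sum_j\theta_j(\mathbf a_j\cdot\mathbf g_j)$, where neither $\mathbf g_j(y)\in\mathbb R^3$ nor $Q_0$ depends on the axes or weights. A rotation moves $q$ at half its angular speed, so $Q_0|\mathbf g_j|^2=|\nabla_{\mathbb S^3}\sqrt{Q_0}|^2$. Averaging over the axes removes the cross terms and gives the first identity.

We have $Q_0|\mathbf g_j|^2\le4p_y$. Also $Q_0\ge p_yq_*^2$, where $q_*$ is the component of $q$ along a top eigenvector of $\mathbf M$. Hence $Q_0|\mathbf g_j|^{5/2}\le Cp_y|q_*|^{-1/2}$, which is integrable on $\mathbb S^3$. Thus $\mathbb E\langle|\mathbf g_j|^{5/2}\rangle_0\le C$. Khintchine's inequality for the signs of the axes, followed by Jensen's inequality, gives the moment bound.

For the whole chain, write the amplitude of outcome $k$ as $\operatorname{Tr}(E_kV_j)$. The unnormalized probe vector has coefficient matrix $E_k/\sqrt2$. If $e_1\ge e_2$ are the singular values of $E_k$, then
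$$p_k=\tfrac12(e_1^2+e_2^2),\qquad p_k\,\mathcal C_j=e_1e_2=|\det E_k|.\tag{C1}$$
After an isometry of $\mathbb S^3$ we have $Q_0(k)=a^2q_0^2+b^2q_1^2$, with $a=e_1+e_2$ and $b=e_1-e_2$. Therefore
$$\big|\nabla_{\mathbb S^3}\sqrt{Q_0}\big|^2=\frac{a^4q_0^2+b^4q_1^2}{a^2q_0^2+b^2q_1^2}-Q_0 .$$
The angular mean of $a^2q_0^2/(a^2q_0^2+b^2q_1^2)$ is $a/(a+b)$. The fraction above thus has mean $(a^3+b^3)/(a+b)=4p_k-ab$, and $Q_0$ has mean $p_k$. Since $ab=2p_k\sqrt{1-\mathcal C_j^2}$, we obtain $\Psi=1-\frac23\sqrt{1-\mathcal C_j^2}$. ∎

### 2. Proof of Theorem 2

Take $j=(l,t)$ with $1<t<\tau$. By reflection we may assume $l<L$. Fix all gates except those at
$$(l,t\pm1),\quad(l+1,t\pm1),\quad(l-1,t),\quad(l+1,t),\quad(l+2,t),$$
omitting any position outside the chain. The entries of $E_k$ are multilinear in these matrices. Let $\mu_k$ be the largest modulus of an entry when each matrix is replaced by a matrix unit $|a\rangle\langle b|$. Then $p_k\le C\mu_k^2$, so $\sum_k\mu_k^2\ge1/C$.

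Start from a maximizing choice of matrix units. Replace the two kets in layer $t-1$ by $|+\rangle$, the two bras in layer $t+1$ by $\langle+|$, and the matrix at $(l+1,t)$ by the identity. The couplings are diagonal, and the matrix units at $(l-1,t)$ and $(l+2,t)$ fix the neighbouring spins in both adjacent coupling layers. Hence
$$E_k=\tfrac14\mu_k\,D_1WD_2WD_3,\qquad W_{xy}=e^{-iJxy/2}\quad(x,y=\pm1),$$
with diagonal unitaries $D_i$. For this choice, $|\det E_k|=\frac14\mu_k^2\sin^2J$.

The polynomial $\det E_k$ is homogeneous of degree two in each of at most seven matrices. Such a polynomial cannot vanish on the product of the groups $SU(2)$ unless it is zero. By equivalence of norms in finite dimension, its mean modulus there is at least an absolute constant times its maximum over matrices of norm at most one. Summing over $k$ and using Eq. (C1) gives $\mathbb E\,\mathcal C_j\ge c\sin^2J$.

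Finally, $\kappa_j\ge\frac13+\frac13\mathbb E\,\mathcal C_j^2$, and at least one third of the gates have $1<t<\tau$. ∎

## Appendix D: Locality of the Fisher information

**Lemma 7.** *Cut the circuit at a gate on site $l$. Let $W_i$ be the set of sites within distance $4\tau i$ of $l$, and let $\omega_i$ be the probe state after $W_i$ is measured. Then $\epsilon_i=1-\mathbb E\operatorname{Tr}\omega_i^2\le6^{8\tau}/i$ for $i\ge1$.*

*Proof.* Condition on the outcomes in $W_i$ and on all gates except the last-layer gates outside $W_i$. Consider the state before those gates act. It is a pure state of the probe $\mathcal P$, the shell $N=W_{i+1}\setminus W_i$, and the remaining sites $\mathcal O$. Note that $|N|\le8\tau$.

The light cones of $\mathcal O$ and of $\mathcal P\cup W_i$ are disjoint, so $\rho_{\mathcal{PO}}=\omega_i\otimes\rho_{\mathcal O}$. By uniqueness of purifications, some channel on $N$ turns $\rho_{\mathcal PN}$ into a purification of $\omega_i$. The same channel turns $\omega_i\otimes\rho_N$ into a state whose overlap with that purification is $\operatorname{Tr}\omega_i^3$. Thus $X=\rho_{\mathcal PN}-\omega_i\otimes\rho_N$ satisfies
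$$\|X\|_1\ge2(1-\operatorname{Tr}\omega_i^3)\ge2(1-\operatorname{Tr}\omega_i^2).$$

Let $V$ be the product of the last Haar gates on $N$, and let $z$ be the outcome on $N$, with probability $p_z$. Expanding $X$ in Pauli strings on $N$ gives
$$\mathbb E_V\sum_z\|\langle z|VXV^\dagger|z\rangle\|_2^2\ge3^{-|N|}\|X\|_2^2\ge\tfrac14\,6^{-|N|}\|X\|_1^2 .$$
Here $\langle z|VXV^\dagger|z\rangle=p_z(\omega_{i+1}-\omega_i)$ and $\sum_zp_z\omega_{i+1}=\omega_i$. Since $p_z^2\le p_z$, the left side is at most the expected gain in purity.

Jensen's inequality now gives $\epsilon_i-\epsilon_{i+1}\ge6^{-8\tau}\epsilon_i^2$. So $1/\epsilon_i$ increases by at least $6^{-8\tau}$ at each step. ∎

From here through Appendix F, assume the hypotheses of Theorem 1. By passing to subsequences, we may assume that $\kappa$ converges.

Fill the chain with blocks $B$ of $\lceil L^{0.1}\rceil$ sites, separated by gaps of $4\tau$ sites. The light cones of the blocks are disjoint. Each contains at most $m=(\lceil L^{0.1}\rceil+4\tau)\tau=O(L^{0.11})$ encoding gates, and there are $O(n/m)$ blocks. All but $o(n)$ gates lie at least $L^{0.09}$ sites inside a block.

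Consider such a gate in case (a). Since $6^{8\tau}\le L^{0.072}$, Lemma 7 shows that the mean impurity of the probe, given the outcomes of its block, tends to zero uniformly. This impurity equals the mean squared Hilbert–Schmidt distance to the pure probe state given all outcomes. Uniform continuity of $\Psi$ gives $\kappa_j^B=\kappa_j+o(1)$. In case (b), $\kappa_j^B=\kappa_j$ exactly. By Lemma 6,
$$\sum_B\mathbb E\langle\mathbf s_B\mathbf s_B^T\rangle_0=n\mathbf F+o(n).\tag{D1}$$

## Appendix E: Gaussian limit of the posterior

### 1. A nearly efficient statistic

Put $M=L^{0.1}$ and define
$$\mathbf Z_B=\mathbf s_B\mathbf 1_{|\mathbf s_B|\le M}-\langle\mathbf s_B\mathbf 1_{|\mathbf s_B|\le M}\rangle_0,\qquad\mathbf Z=\sum_B\mathbf Z_B,\qquad\boldsymbol\Delta=\mathbf Z/\sqrt n .$$
Let $\boldsymbol\mu(h)$ and $\boldsymbol\Gamma(h)$ be the mean and covariance of $\mathbf Z$ at input $h$ for a fixed circuit. Let $\mathbf H(h)$ be the Jacobian of $\boldsymbol\mu$.

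By Lemma 6, $\mathbb E\langle|\mathbf Z_B-\mathbf s_B|^2\rangle_0\le Cm^{5/4}M^{-1/2}=o(m)$. With Eq. (D1), this gives $\mathbb E\boldsymbol\Gamma(0)=n\mathbf F+o(n)$. Since $\mathbf H(0)=\sum_B\langle\mathbf Z_B\mathbf s_B^T\rangle_0$, it also gives $\mathbb E|\mathbf H(0)-\boldsymbol\Gamma(0)|=o(n)$.

The block contributions to $\boldsymbol\Gamma(0)$ are independent and bounded by $4M^2$. Its entries therefore have variance $O(M^2n)=o(n^2)$.

Applying Lemma 5(i) to each block gives $\mathbb E|\nabla^2\boldsymbol\mu|\le CMn$ and $\mathbb E|\nabla\boldsymbol\Gamma|\le CM^2n$. Hence, uniformly for $|h|\le\sqrt d\,L^{-0.4}$,
$$\mathbb E|\boldsymbol\Gamma(h)-n\mathbf F|+\mathbb E|\mathbf H(h)-n\mathbf F|=o(n),\qquad\mathbb E|\boldsymbol\mu(h)-\mathbf H(0)h|=o(\sqrt n).\tag{E1}$$

For a fixed circuit at input 0, $\boldsymbol\Delta$ is a sum of independent centred terms, each bounded by $2M/\sqrt n\to0$. By Lindeberg's theorem, its conditional law converges weakly to $\varphi_{\mathbf F}$, in probability over circuits.

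### 2. The likelihood ratio

Let $\mathbf s(h)$ be the score of the whole outcome at input $h$. By Lemma 6, stationarity and Eq. (E1),
$$\mathbb E\big\langle|\mathbf s(h)-\mathbf Z+\boldsymbol\mu(h)|^2\big\rangle_h=\operatorname{Tr}\mathbb E\big[n\mathbf F-2\mathbf H(h)+\boldsymbol\Gamma(h)\big]=o(n).\tag{E2}$$

Fix $R$, and take $|\eta|\le R$ and $t\in[0,1]$. Put $h_t=t\eta/\sqrt n$ and $\Lambda_t=\exp(t\,\eta\cdot\boldsymbol\Delta-\frac12t^2\eta^T\mathbf F\eta)$. Then
$$\frac d{dt}\frac{x_k(h_t)}{\Lambda_t}=\frac{x_k(h_t)}{\Lambda_t}\;\eta\cdot\Big(\frac{\mathbf s(h_t)}{\sqrt n}-\boldsymbol\Delta+t\mathbf F\eta\Big).$$
By Eqs. (E1) and (E2), the bracket tends to zero in mean at input $h_t$. On the outcomes with $|\boldsymbol\Delta|\le R$, both $\Lambda_t$ and $1/\Lambda_t$ are bounded. Integrating over $t$ gives, uniformly in $|\eta|\le R$,
$$\mathbb E\sum_{k:\,|\boldsymbol\Delta|\le R}\big|x_k(\eta/\sqrt n)-\Lambda_1\,x_k(0)\big|\to0.\tag{E3}$$

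### 3. Locating the input

**Lemma 8.** *There is an estimator $\hat u$, depending on the circuit and one outcome, such that $\sqrt n\,|\hat u-u|$ is bounded in probability when $u$ is uniform on $U$.*

*Proof.* Choose $N\ge L/(5\tau)$ sites more than $4\tau$ apart. Let $b_l=\pm1$ be their outcomes and $z_l(u)=\langle b_l\rangle_u$.

Evolve $\hat\sigma^z_l$ back to just after the first layer, obtaining $\sum_Po_PP$ with $\sum_Po_P^2=1$. Then $\mathbb Ez_l^2=\mathbb E\sum_Po_P^2\,3^{-|P|}\ge\zeta$. Here $\zeta=3^{-4\tau-1}\ge cL^{-0.022}$ in case (a), and $\zeta=\frac13$ in case (b). Lemma 5(ii) and Eq. (B1) give
$$\mathbb E\,(z_l(u)-z_l(v))^2\ge c\,\zeta\,|u-v|^2.$$

Let $\tilde u$ minimize $\mathscr L(v)=\sum_l(b_l-z_l(v))^2$ over a grid of spacing $L^{-2}$ in $U$. Fix the true input $u$. Jointly over circuits and outcomes, $\mathscr L(v)-\mathscr L(u)$ is a sum of $N$ independent terms. Each has mean at least $c\zeta|u-v|^2$ and modulus at most $C\tau^2|u-v|$.

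For $|u-v|\ge L^{-0.45}$, Hoeffding's inequality shows that this sum exceeds half its mean except with probability at most
$$\exp(-cN\zeta^2|u-v|^2/\tau^4)\le\exp(-cL^{0.05}).$$
At the grid point nearest to $u$, the sum is at most $CN\tau^2L^{-2}$, which is smaller. A union bound over the grid gives $|\tilde u-u|\le L^{-0.45}$ with probability $1-o(1)$.

Partition $U$ into equal cubes of side between $\frac12L^{-0.4}$ and $L^{-0.4}$. With probability $1-o(1)$, the cube containing $\tilde u$ also contains $u$. Let $u_0$ be its centre, construct $\mathbf Z$ and $\mathbf H$ at $u_0$, and set $\hat u=u_0+\mathbf H(0)^{-1}\mathbf Z$.

On that event $u_0$ is determined by $u$, so Eq. (E1) applies with $h=u-u_0$. It shows that $\mathbf Z-\mathbf H(0)h$ is $O(\sqrt n)$ in probability. It also shows that, with probability $1-o(1)$, $\mathbf H(0)$ has an inverse of norm $O(1/n)$. ∎

### 4. The posterior

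Draw $u$, then $k$, and then $u'\sim\pi_k$. Given the circuit, $(u',k)$ has the same law as $(u,k)$. Lemma 8 therefore shows that $\sqrt n\,|u'-u|$ is bounded in probability.

Consider the rescaled posterior $\tilde\pi(\eta)=n^{-d/2}\pi_k(u+\eta/\sqrt n)$, with $\boldsymbol\Delta$ constructed at $u$. Both $\tilde\pi$ and $\varphi_{\mathbf F^{-1}}(\cdot-\mathbf F^{-1}\boldsymbol\Delta)$ have arbitrarily small mean mass outside a sufficiently large fixed ball. By Eq. (E3), their normalized restrictions to that ball agree asymptotically in $L^1$. Hence
$$\mathbb E\big\|\tilde\pi-\varphi_{\mathbf F^{-1}}(\cdot-\mathbf F^{-1}\boldsymbol\Delta)\big\|_1\to0,\tag{E4}$$
where the mean includes $u$ and $k$.

Now average over $k$. The central limit theorem for $\boldsymbol\Delta$ and Scheffé's lemma give
$$\mathbb E\iint_{U\times U}|a(u,v)-g(u-v)|\,du\,dv\to0,\qquad g=\varphi_{2(n\mathbf F)^{-1}}.\tag{E5}$$

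## Appendix F: Eigentask spectrum of shallow circuits

Let $X=n^{-d/2}\sup\pi_k$, with $k$ drawn from $\bar x_k=\mathbb E_ux_k$. Apply Eq. (B2) with $s=\epsilon n^{-1/2}$ and use Lemma 5(i). This gives $\mathbb E(X-C\epsilon^{-d})_+\le C\epsilon$ for $0<\epsilon\le1$. Thus $X$ is uniformly integrable, and
$$\mathbb E\operatorname{Tr}A=2^d\,\mathbb E\sum_k\bar x_k\int\pi_k^2\le Cn^{d/2}.\tag{F1}$$
This step holds at every depth.

For probability densities, $|\int\pi^2-\int\varphi^2|\le(\sup\pi+\sup\varphi)\|\pi-\varphi\|_1$. Equation (E4) and uniform integrability therefore give $\operatorname{Tr}A/\mathcal N\to1$ in mean, since $2^dn^{d/2}\int\varphi_{\mathbf F^{-1}}^2=\mathcal N$.

Let $G$ be the operator on $L^2(U)$ with kernel $g(u-v)$, so $0\le G\le1$. Split $A=A'+A''$, where $A''$ collects the outcomes with $X>R$, for some $R\ge1$. Put $\delta_R=\sup_L\mathbb E[X\mathbf 1_{X>R}]$.

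Since $0\le A''\le1$, we have $\mathbb E\|A''\|_2^2\le\mathbb E\operatorname{Tr}A''\le C\delta_Rn^{d/2}$. The kernel of $A''$ has mean integral at most $C\delta_R/R$, and the kernel of $A'$ is at most $Rn^{d/2}$. By Eq. (E5),
$$\mathbb E\|A'-G\|_2^2\le CRn^{d/2}\big(o(1)+\delta_R/R\big).$$
Letting $R\to\infty$ after $L\to\infty$ gives $\mathbb E\|A-G\|_2^2=o(n^{d/2})$.

For integers $r\ge2$,
$$|\operatorname{Tr}A^r-\operatorname{Tr}G^r|\le r\|A-G\|_2(\|A\|_2+\|G\|_2),$$
and the right side has mean $o(n^{d/2})$. The width of $g$ tends to zero, so the boundary of $U$ is negligible in the convolutions defining $\operatorname{Tr}G^r$. Hence $\operatorname{Tr}G^r\sim2^d\varphi_{2r(n\mathbf F)^{-1}}(0)=\mathcal Nr^{-d/2}$. For every $r\ge1$ we conclude that, in mean,
$$\frac{\operatorname{Tr}A^r}{\mathcal N}\to r^{-d/2}=\frac1{\Gamma(d/2)}\int_0^\infty e^{-rE}E^{d/2-1}dE .$$

By polynomial approximation, every continuous $f$ on $[0,1]$ satisfies, in mean,
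$$\frac1{\mathcal N}\sum_k\alpha_kf(\alpha_k)\to\frac1{\Gamma(d/2)}\int_0^\infty e^{-E}f(e^{-E})E^{d/2-1}dE .$$
Taking $f(\alpha)=S/(1+(S-1)\alpha)$ gives the limit of $C_T$. Bounding $\alpha^{-1}\mathbf 1_{\alpha>1/(1+S)}$ above and below by continuous functions gives the limit of $K_c$. This proves Theorem 1. ∎

Equation (E5) also gives $\|(A-G)f\|_2\to0$ in mean for uniformly bounded functions $f$ on $U$. The Fourier transform of $g$ then gives the statement about plane waves in Sec. II D.

## Appendix G: Expressive capacity of deep circuits

Throughout this appendix we consider the Haar system with $\tau\ge C_1\ln L$ and $C_1$ large.

### 1. Two-copy dynamics

Identify the two-copy operator $\sum_Pv(P)\,P\otimes P$ with the vector $v$. Its Hilbert–Schmidt norm is $K\|v\|$. We work in the span of tensor products of the single-site identity $\mathsf I$ and swap $\mathsf X$.

Put $\phi(P)=3^{-|P|}$, $\mathbf N_\lambda=\operatorname{diag}(\lambda^{|P|})$ and $\lambda=\lambda(u-u')$. After the first encoding layer, $K^2\,\mathbb E[\rho(u)\otimes\rho(u')]$ equals $\mathbf N_\lambda\phi$. Each later encoding layer acts as $\mathbf N_\lambda$.

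Each coupling layer acts as $\mathbf T=\Pi_{\rm even}\Pi_{\rm odd}$. The $\Pi$ are orthogonal projectors with nonnegative entries. On each active bond they fix $\mathsf{II}$ and $\mathsf{XX}$, and send $\mathsf{IX}$ and $\mathsf{XI}$ to $\frac25(\mathsf{II}+\mathsf{XX})$.

Let $\mathbf e_0$ be the indicator of the identity Pauli string, and $\mathbf e_1$ the normalized indicator of all other strings. Both projectors fix both vectors. The following estimates adapt arguments from Refs. [12, 13].

**Lemma 9.** *For $r\ge\tau/3$,*
$$\|\mathbf T^r\phi-\mathbf e_0-\mathbf e_1\|=o(1),\qquad\|(\mathbf T\mathbf N_\lambda)^r\phi-\mathbf e_0\|\le C\exp[-c\tau(1-|\lambda|^L)].$$
*The same bounds hold with $\mathbf T^\dagger$ in place of $\mathbf T$.*

*Proof.* Apply $p$ alternating projectors to $\phi/K^2=\bigotimes(\mathsf I+\mathsf X)/6$. The result is a trace-one combination of $\mathsf I/\mathsf X$ strings with nonnegative coefficients. Its inner product with $\phi$ is the sum of those coefficients.

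Call a bond with unequal ends a wall. After the first projector, all wall configurations on the bonds of the other parity have equal weight. At each later step, every wall hops left or right with weight $\frac25$. Walls disappear when they meet or leave the chain.

Histories with no surviving wall produce the two constant strings. These have equal coefficients by symmetry, and the trace condition bounds each by $K^{-2}$. Deleting the surviving walls from any history leaves a history of this kind, and the weights factorize. The paths of one surviving wall have total weight at most $(4/5)^{p-1}$. Hence
$$\langle\phi,\Pi\cdots\Pi\,\phi\rangle\le2\,[1+(4/5)^{p-1}]^L .$$
It follows that $\|\mathbf T^{r'}\phi\|^2\le2+o(1)$ for all $r'\ge\lfloor r/2\rfloor$. The components along $\mathbf e_0$ and $\mathbf e_1$ are $1$ and $\sqrt{(K-1)/(K+1)}$. This proves the first bound.

The map $\mathbf T^\dagger\mathbf T$ sends each nonconstant $\mathsf I/\mathsf X$ string to a combination of total weight at most $\frac45$. Its spectral radius modulo the constant strings is therefore at most $\frac45$. Since it is self-adjoint, $\|\mathbf Tv\|^2\le\frac45\|v\|^2$ for $v\perp\mathbf e_0,\mathbf e_1$.

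Let $v=a\mathbf e_1+v_\perp$ be a unit vector with $v_\perp\perp\mathbf e_0,\mathbf e_1$, and put $b=\|v_\perp\|$. Let $\mathbf Q$ project onto Pauli weights at least $L/2$, so that $\|\mathbf Q\mathbf e_1\|^2\ge\frac12$. Then
$$\|\mathbf N_{|\lambda|}\mathbf Tv\|^2\le1-\tfrac15b^2-(1-|\lambda|^L)\|\mathbf Q\mathbf Tv\|^2 .$$
Either $b\ge\frac14$, or $\|\mathbf{QT}v\|\ge|a|/\sqrt2-b>0.4$. In both cases the right side is at most $1-(1-|\lambda|^L)/80$.

Now apply $(\mathbf T\mathbf N_\lambda)^r$ to $\phi-\mathbf e_0$. By nonnegativity, we obtain an entrywise upper bound on the modulus by replacing $\lambda$ with $|\lambda|$ and omitting the factors $\mathbf N$ in the first $\lfloor r/2\rfloor$ steps. After those steps the norm is bounded. The remaining steps give the second bound. The argument for $\mathbf T^\dagger$ is identical. ∎

Let $k$ now be a uniformly random outcome. Put $Y(u)=Kx_k(u)$ and $\bar Y=\mathbb E_uY$, so that $\mathbb EY=1$.

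Split the circuit just before encoding layer $\lceil\tau/2\rceil$. Then $\mathbb E\,Y(u)Y(u')$ is the inner product of the forward and backward two-copy vectors. Lemma 9 and Eq. (B1) give
$$\mathbb EY^2\to2,\qquad\operatorname{Var}\bar Y\le C\int_{[-2,2]^d}\big(e^{-cn|h|^2}+e^{-c\tau}\big)dh\le Cn^{-d/2}.\tag{G1}$$

### 2. Gaussian amplitudes

**Lemma 10.** *Fix $u\ne u'$, and let $k,k'$ be independent and uniform. The four amplitudes $\psi_a=\sqrt K\langle k_a|\psi(u_a)\rangle$, with $k_a\in\{k,k'\}$ and $u_a\in\{u,u'\}$, converge in law to independent standard complex Gaussians.*

*Proof.* At the same splitting point, write $\psi_a=\sqrt K\langle\chi_a|\upsilon_a\rangle$, with forward state $\upsilon_a$ and backward state $\chi_a$. The forward and backward states are independent. Use the same letters for their projectors, and let $\mathsf X_L$ be the global swap. Lemma 9, together with the averages over $k$ and $k'$, gives
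$$K^2\mathbb E[\upsilon_a\otimes\upsilon_b]=I+\mathbf 1_{u_a=u_b}\mathsf X_L,\qquad K^2\mathbb E[\chi_a\otimes\chi_b]=I+\delta_{ab}\mathsf X_L,$$
up to errors of Hilbert–Schmidt norm $o(K)$.

Let $\hat\sigma_i$ run over the $3L$ single-site Pauli operators, and put $g_{ai}=\sqrt K\langle\chi_a|\hat\sigma_i|\upsilon_a\rangle$. Taking traces gives, uniformly in the indices,
$$\mathbb E[g_{ai}\bar g_{aj}\,g_{bi'}\bar g_{bj'}]=\delta_{ij}\delta_{i'j'}+\delta_{ab}\,\delta_{ij'}\delta_{i'j}+o(1).$$
Also $\mathbb E|g_{ai}|^2=1$. Hence, in mean square,
$$\frac1{3L}\sum_ig_{ai}\bar g_{bi}\to\delta_{ab},\qquad\frac1{3L}\sum_ig_{ai}g_{bi}\to0 .$$

View $W=\operatorname{Re}\sum_ac_a\psi_a$ as a function of the $L$ Haar gates in the middle layer. It is an eigenfunction of the Laplacian on $(\mathbb S^3)^L$, with eigenvalue $-3L$. The derivatives of $\psi_a$ in an orthonormal frame are $\mathrm i\,g_{ai}$. Therefore $|\nabla W|^2/3L\to\nu=\frac12\sum_a|c_a|^2$ in mean square.

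As in Ref. [14], integration by parts gives
$$3L\,\mathbb E[We^{\mathrm itW}]=\mathrm it\,\mathbb E[|\nabla W|^2e^{\mathrm itW}].$$
The characteristic function $f$ of $W$ thus obeys $f'(t)=-\nu tf(t)+o(1)$, locally uniformly in $t$. So $f(t)\to e^{-\nu t^2/2}$, and the Cramér–Wold theorem completes the proof. ∎

In particular, $Y$ converges in law to a unit exponential variable. By Eq. (G1) its second moment also converges to that of the limit, so $Y^2$ is uniformly integrable.

### 3. Proof of Theorem 3

We first control the outcomes with small $\bar Y$. Apply Eq. (B2) with $s=\epsilon n^{-1/2}$, and use $Y\le R+(Y-R)_+$. The Cauchy–Schwarz inequality and Lemma 5(ii) give
$$\mathbb E\sup_UY^2\le C\big[R^2+\epsilon^{-d}n^{d/2}\,\mathbb E(Y-R)_+^2+\epsilon^{d+2}n^{d/2}\big].$$
Choosing $\epsilon$ small and then $R$ large shows that $\mathbb E\sup Y^2=o(n^{d/2})$. By Chebyshev's inequality and Eq. (G1),
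$$\mathbb E\Big[\mathbf 1_{\bar Y<1/2}\frac{\mathbb E_uY^2}{\bar Y}\Big]\le\mathbb E\big[\mathbf 1_{\bar Y<1/2}\sup Y\big]\le\big(4\operatorname{Var}\bar Y\cdot\mathbb E\sup Y^2\big)^{1/2}\to0.\tag{G2}$$

Regard $Y$ as a kernel in $(k,u)$, with the uniform probability measure on each variable. The $\alpha_k$ are the squared singular values of the kernel $Y/\sqrt{\bar Y}$. We claim that
$$\mathbb E\big\|Y/\sqrt{\bar Y}-Y\big\|_2^2\to0.\tag{G3}$$
On $\{\bar Y<\frac12\}$ this follows from Eq. (G2). On the complement it follows from the uniform integrability of $Y^2$ and from $\bar Y\to1$ in probability.

By Lemma 10, the values of $Y$ at two independent random points $(k,u)$ and $(k',u')$ are asymptotically independent. Together with uniform integrability, this gives $\|Y\|_2^2\to2$ in mean. By Eq. (G3), $\operatorname{Tr}A\to2$ in mean.

Finally, write
$$Y=(1-e^{-R})+Y_R+(Y-R)_+,\qquad Y_R=\min(Y,R)-(1-e^{-R}).$$
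The first term has rank one. The fourth power of the Schatten 4-norm of $Y_R$ is the average of the product of its values at the four points $\{k,k'\}\times\{u,u'\}$. These values are bounded, and by Lemma 10 they are asymptotically independent and centred. So this norm tends to zero in probability. The last term has uniformly small mean squared Hilbert–Schmidt norm when $R$ is large.

Hence the second singular value of $Y$ tends to zero in probability. By Eq. (G3), so does $\alpha_1$, which means that $\beta_1^2\to\infty$. Equation (2) gives
$$1+\frac{S(\operatorname{Tr}A-1)}{1+(S-1)\alpha_1}\le C_T(S)\le1+S(\operatorname{Tr}A-1),$$
and both sides converge to $S+1$ in mean. ∎
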